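# Torsion Cancels Client Drift in Local Riemannian Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Federated Averaging Gradient Streams (RFedAGS) transports every local gradient to the server, and existing analyses count this transport as a source of error. We ask whether it can instead remove client drift. Unless the client gradients at the target are collinear, an isometric transport with torsion cancels the drift exactly, even in Euclidean space. One tangent vector per round, shared by all clients, specifies it. Generically, one fixed transport works for all small effective steps.

Learning the vector from the score and Hessian messages already used for Wald inference reduces the rounds needed for $t$ observations per client from $t^{1/2+\varepsilon}$ to $t^{1/3+\varepsilon}$. With $o(t)$ extra gradient calls, $t^\varepsilon$ rounds suffice. Both procedures attain the centralized covariance and leave the recursion unchanged.

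We also classify when a transport chosen without data removes the leading drift. The loss must have exponential-family form. The transport can be isometric exactly when straight lines in the natural parameter have constant speed.

## 1 Introduction

A federated client that takes many local steps moves toward its own minimizer, so the pooled update need not vanish at the common target. On a manifold, the local gradients must also be carried to one tangent space before they are added. We study whether the rule for carrying them can undo this drift.

For Euclidean federated averaging, drift shifts the fixed point (Charles & Konečný, 2021) and appears in lower bounds (Glasgow et al., 2022). Mangold et al. (2025) compute its leading term and remove it by extrapolating across runs. Control variates correct the local update instead (Karimireddy et al., 2020; Li & Ma, 2023). Li et al. (2022) prove limit laws with growing communication intervals by making the drift negligible. Levin et al. (2026) give non-asymptotic Gaussian approximations for linear problems.

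RFedAGS was introduced by Huang et al. (2026), who allow any bounded continuous transport. Our starting point is the inference theory of Anonymous (2027). For intervals $E_m\asymp m^\beta$ and effective steps $\gamma_m\asymp m^{-\alpha}$, that theory requires $\beta<2\alpha-1$, hence more than $\sqrt t$ rounds. It also imposes a compatibility condition on the retraction and the isometric transport, its equation (17). We show that this condition forces zero torsion at the target, so all transports it admits have the same leading drift.

The key observation is that the weighted client gradients form a closed polygon at the target. Local steps change its sides and open it. An isometry cannot restore their lengths, but it can turn them until the polygon closes again. To first order, only a polygon contained in a line can resist this. The turning is supplied by a connection with vectorial torsion, a classical object (Cartan, 1925; Agricola & Thier, 2004) that to our knowledge has not been used for this purpose.

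Our communication bounds concern the RFedAGS recursion itself. Surrogate methods need fewer rounds with a different update (Jordan et al., 2019), and a server that estimates the drift could also subtract it. The contribution is to determine what the transport alone can do, with and without data. Sections 2 and 3 give the construction and results, and Section 4 gives two examples. Proofs are in the appendix.

## 2 Methodology

### 2.1 The gradient stream and its drift

Let $\mathcal M$ have dimension $d$, and let $f=\sum_{k=1}^Kp_kf_k$ with positive weights summing to one. The target $x_\star$ satisfies $\nabla f(x_\star)=0$ and $H_\star=\nabla^2f(x_\star)\succ0$. The metric, the objectives and a retraction $R$ are smooth near $x_\star$.

A *transport* is a smooth family of linear maps $\mathcal T_y^x:T_y\mathcal M\to T_x\mathcal M$ between nearby points, with $\mathcal T_x^x=\mathrm{Id}$ and $\mathcal T_x^y=(\mathcal T_y^x)^{-1}$. Geodesic parallel transport is written $\mathcal P$. Starting from $x^k_{m,0}=x_m$, round $m$ computes

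$$
\begin{aligned}
x^k_{m,e+1}&=R_{x^k_{m,e}}(-\eta_mG^k_{m,e+1}),\qquad G^k_{m,e+1}=G_k(x^k_{m,e},\xi^k_{m,e+1}),\\
U_{m+1}&=\frac1{E_m}\sum_kp_k\sum_{e<E_m}\mathcal T^{x_m}_{x^k_{m,e}}G^k_{m,e+1},\\
x_{m+1}&=R_{x_m}(-\gamma_mU_{m+1}),\qquad \gamma_m=E_m\eta_m.
\end{aligned}\tag{1}
$$

Away from $x_\star$, these operations may be defined in any measurable way.

Let $\varphi^k_t$ be the flow of $-\nabla f_k$. Lemma B.1 shows that, up to $O(\eta_m)$, the mean stream is

$$
F(x,\gamma)=\sum_kp_k\frac1\gamma\int_0^\gamma\mathcal T^x_{\varphi^k_t(x)}\nabla f_k(\varphi^k_t(x))\,dt.\tag{2}
$$

The *client drift* is $F(x,\gamma)-\nabla f(x)$. Define

$$
A_x(u)=\frac d{dt}\Big|_{t=0}\mathcal T^x_{\mathrm{Exp}_x(tu)}\mathcal P_x^{\mathrm{Exp}_x(tu)}.
$$

The transport induces the connection $\nabla+A$, with torsion $A(u)w-A(w)u$. For an isometric transport, each $A(u)$ is skew-adjoint. Put $g_k=\nabla f_k(x_\star)$ and $H_k=\nabla^2f_k(x_\star)$. Differentiating the integrand in (2) gives

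$$
F(x_\star,\gamma)=-\frac\gamma2c_{\mathcal T}+O(\gamma^2),\qquad
c_{\mathcal T}=c+\sum_kp_kA_{x_\star}(g_k)g_k,\qquad c=\sum_kp_kH_kg_k.\tag{3}
$$

The vector $c$ is the known Euclidean coefficient (Mangold et al., 2025).

### 2.2 A transport indexed by one vector

Write $(V\wedge u)w=\langle u,w\rangle V-\langle V,w\rangle u$. At the server point $x$, a vector $V\in T_x\mathcal M$ defines

$$
\mathcal T_y^x=\exp(V\wedge\mathrm{Log}_xy)\,\mathcal P_y^x.\tag{4}
$$

This is parallel transport followed by a rotation in one plane, which costs $O(d)$ operations once the logarithm is known. It extends to an isometric transport between all nearby points (Section A.1). Write $F^V$ for the corresponding stream (2). By (3), its drift coefficient at $x_\star$ is $c+\Lambda V$, where

$$
\Lambda=(\operatorname{tr}\Gamma)\,\mathrm{Id}-\Gamma,\qquad \Gamma=\sum_kp_k\,g_k\otimes g_k.\tag{5}
$$

Each eigenvalue of $\Lambda$ is the sum of all but one of the eigenvalues of $\Gamma$. Hence $\Lambda$ is invertible exactly when $\operatorname{rank}\Gamma\ge2$.

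### 2.3 Learning the vector and averaging

We use the schedules

$$
E_m=\max\{1,\lfloor c_Em^\beta\rfloor\},\quad\gamma_m=c_\gamma(m+m_0)^{-\alpha},\quad 0<\alpha<1,\ \ \beta\ge0,\ \ 2\alpha+\beta>1.\tag{6}
$$

The last condition is square summability of the local steps. Put

$$
t_T=\sum_{m\le T}E_m,\qquad\sigma=\frac{1+\beta}2,\qquad\kappa_0=\min\{\alpha,\ \alpha+\sigma-1\}>0.
$$

The server broadcasts a vector $V_m$ with $x_m$, subject to a fixed bound $\|V_m\|\le\bar V$, and clients use (4). We consider two rules.

**Plug-in rule.** As in Algorithm 1 of Anonymous (2027), each client sends one fresh score and one unbiased Hessian message per round. The server parallel-transports the messages from rounds $m/2\le j<m$ to $x_m$ and averages them client by client. It substitutes the averages for $g_k,H_k$ in $c$ and $\Lambda$, and sets $V_m=-\widehat\Lambda^{-1}\widehat c$. If this is undefined or exceeds the bound, it sets $V_m=0$.

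**Interpolation rule.** Fix $\kappa=\kappa_0/3$ and an integer $J\ge\sigma/\kappa$. In each round $n=2^i$, every client averages $\lceil t_nn^{-\kappa}\rceil$ fresh gradients at each point of the grid $n^{-\kappa}\{0,\dots,J\}^d$, in normal coordinates at $x_n$. The server interpolates these values by tensor-product polynomial vector fields. For $n<m\le2n$, it chooses $V_m$ to minimize the norm of the drift of these fields at $(x_m,\gamma_m)$. This uses no Hessians, no extra rounds and $O(t_TT^{-\kappa})$ extra calls.

The output is a weighted fixed-anchor average,

$$
\widehat x_T=R_a\Big(\sum_{m\le T}w_mR_a^{-1}(x_m)\Big),\qquad w_m=\frac{m^\beta}{\sum_{j\le T}j^\beta}.\tag{7}
$$

The anchor $a$ may be random, provided $R_a^{-1}$ is a smooth chart around $x_\star$. Iterates outside this chart contribute zero. The anchor construction is from Anonymous (2027). Weighting by batch size is standard for streaming data (Godichon-Baggioni et al., 2023).

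## 3 Theoretical Results

### 3.1 When the transport can cancel drift

**Theorem 3.1** (Cancellation by torsion).

1. *As $\mathcal T$ ranges over isometric transports, $c_{\mathcal T}$ ranges over $c+\operatorname{range}\Lambda$. In particular, if the $g_k$ span a line $\mathbb Ru$, the leading drift can be removed if and only if $\langle u,c\rangle=0$.*
2. *If $\operatorname{rank}\Gamma\ge2$, there is a smooth $V(x,\gamma)$, defined near $(x_\star,0)$ and with $V(x_\star,0)=-\Lambda^{-1}c$, such that*
$$F^{V(x,\gamma)}(x,\gamma)=\nabla f(x).$$
3. *Suppose an isometric transport satisfies the compatibility condition of Anonymous (2027): with $v=R_{x_\star}^{-1}(x)$,*
$$R_{x_\star}^{-1}\{R_x(w)\}=v+\mathcal T_x^{x_\star}w+O(\|v\|^2\|w\|+\|w\|^2).\tag{8}$$
*Then $A_{x_\star}=0$ and $c_{\mathcal T}=c$.*

Two clients always have collinear gradients at the target, so three clients can be easier than two. The vector in part 2 depends on $\gamma$. At the target, this dependence can generically be avoided.

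**Theorem 3.2** (One transport for all small steps). *Suppose the $g_k$ are nonzero with distinct directions $g_k/\|g_k\|$. Suppose also that no tensor $M_j=\sum_kp_kg_k^{\otimes j}$, $j\ge2$, has the form $\lambda u^{\otimes j}$ with $\lambda\in\mathbb R$. Then there are an isometric transport and $\gamma_0>0$ such that*
$$F(x_\star,\gamma)=0\qquad\text{for all }0<\gamma\le\gamma_0.$$
*For $K\ge3$ and $d\ge2$, the hypotheses hold for Lebesgue-almost every $(g_k)$ with $\sum_kp_kg_k=0$.*

### 3.2 From cancellation to a sampling law

Assume that oracle draws are independent across calls and clients. Near $x_\star$, the oracles are unbiased and have bounded $(2+\delta)$th moments for some $\delta\in(0,2]$. Their covariances $S_k(x)$ are continuous at $x_\star$. Hessian messages, when used, have locally bounded second moments. Put $S=\sum_kp_k^2S_k(x_\star)$ and $\mathcal C=\{x_m\to x_\star\}$.

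**Theorem 3.3** (Inference). *Run (1) under (6), with a fixed transport or either rule of Section 2.3. If $x_1$ is close enough to $x_\star$, then $\mathbb P(\mathcal C)\to1$ as $m_0\to\infty$. Whenever $\mathbb P(\mathcal C)>0$, the following hold conditionally on $\mathcal C$.*

1. *For a fixed transport and $\beta>2\alpha-1$,*
$$\gamma_T^{-1}\mathrm{Log}_{x_\star}\widehat x_T\xrightarrow{\mathbb P}\frac{1+\beta}{2(1+\beta-\alpha)}H_\star^{-1}c_{\mathcal T}.$$
2. *Suppose $\operatorname{rank}\Gamma\ge2$ and $\bar V>\|\Lambda^{-1}c\|$. Then*
$$\sqrt{t_T}\,\mathrm{Log}_{x_\star}\widehat x_T\xrightarrow{d}N(0,H_\star^{-1}SH_\star^{-1})\tag{9}$$
*in each of these cases:*
   - *(a) the transport of Theorem 3.2, with any schedule (6);*
   - *(b) the plug-in rule, with $\alpha>1/2$ and $\beta<2\alpha$;*
   - *(c) the interpolation rule, with any schedule (6).*

When $c\ne0$, part 1 shows that no isometric transport obeying (8) gives (7) a root-$t_T$ rate beyond the line $\beta=2\alpha-1$. Since $T\asymp t_T^{1/(1+\beta)}$, the guarantees compare as follows, for every $\varepsilon>0$.

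| Transport | Admissible intervals | Rounds |
|---|---|---|
| Obeying (8) (Anonymous, 2027) | $\beta<2\alpha-1$ | $t_T^{1/2+\varepsilon}$ |
| Plug-in torsion, same uplink messages | $\beta<2\alpha$, $\alpha>1/2$ | $t_T^{1/3+\varepsilon}$ |
| Interpolated torsion | all of (6) | $t_T^{\varepsilon}$ |

If $S\succ0$, then (9) and any consistent covariance estimate $\widehat\Sigma_T$ give

$$
t_T\big\langle R^{-1}_{\widehat x_T}(x_\star),\widehat\Sigma_T^{-1}R^{-1}_{\widehat x_T}(x_\star)\big\rangle\xrightarrow{d}\chi^2_d
$$

by Slutsky's theorem. The Wald region therefore needs no schedule factor.

### 3.3 Transports chosen without data

Let $\ell(\cdot,\xi)$ be smooth losses on an open set $\mathcal U$. A *federation* has finitely many clients with objectives $f_k=\int\ell(\cdot,\xi)\,dP_k(\xi)$, where each $P_k$ is finitely supported. Assume that, for every $x\in\mathcal U$:

- $x$ is a nondegenerate local minimizer of some such objective;
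- $0$ is interior to the convex hull of the vectors $\nabla\ell(x,\xi)$.

Call a transport *universal* on an open set if $c_{\mathcal T}=0$ for every federation and every nondegenerate local minimizer in that set.

**Theorem 3.4** (Classification). *The following equivalences hold locally around each point of $\mathcal U$.*

1. *A universal transport exists if and only if, in some chart $\theta$,*
$$\ell(x,\xi)=\psi(\theta(x))-\theta(x)^\top s(\xi)+b(\xi).\tag{10}$$
2. *A universal isometric transport exists if and only if (10) holds and every line $t\mapsto\theta+tu$ has constant Riemannian speed.*
3. *Parallel transport is universal if and only if (10) holds and the metric has constant coefficients in $\theta$.*

Part 1 resembles the characterization of exponential families by sufficient statistics (Koopman, 1936). For the Fisher metric, its positive direction reflects the flat mixture connection (Amari & Nagaoka, 2000).

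The condition in part 2 says that the metric is a Killing tensor of flat space. Such tensors are exactly the constant-coefficient quadratic forms in $d\theta_i$ and $\theta_id\theta_j-\theta_jd\theta_i$ (Thompson, 1986). This lists all admissible metrics, and many of them are curved.

**Corollary 3.5.** *No universal transport exists for principal subspaces on $\mathrm{Gr}(r,D)$. For intrinsic means on a small strongly convex ball, one exists if and only if the ball is flat.*

For principal subspaces and curved intrinsic means, every fixed transport therefore incurs the bias in Theorem 3.3(1) on some federation. Removing it through the transport requires data.

## 4 Examples

**Three clients in the plane.** Take equal weights and $f_k(y)=g_k^\top y+\frac12y^\top H_ky$, with

$$
g_1=(1,0),\qquad g_{2,3}=(-\tfrac12,\pm\tfrac{\sqrt3}2),\qquad H_1=2I,\qquad H_2=H_3=I.
$$

The target is $0$ and $c=g_1/3$, so ordinary federated averaging is biased. Along the local flows from $0$, the gradients are $e^{-2t}g_1$, $e^{-t}g_2$ and $e^{-t}g_3$. Let $O(y)$ be rotation by the angle

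$$
-\frac{y_2}{\sqrt3\,y_1}\Big\{\arccos\big(y_1-\tfrac12\big)-\tfrac{2\pi}3\Big\},
$$

which is smooth for $-1/2<y_1<3/2$. Put $\mathcal T_y^x=O(x)^{-1}O(y)$.

Client 1 stays on the horizontal axis, so its gradient is not rotated. The other two follow $-(1-e^{-t})g_k$, and their transported gradients are

$$
e^{-t}\big(-e^{-t}/2,\ \pm\sqrt{1-e^{-2t}/4}\,\big).
$$

The three vectors sum to zero at every time. Thus $F(0,\gamma)=0$ for all $\gamma>0$.

**The Heisenberg group.** Give $\mathbb R^3$ the left-invariant metric

$$
d\theta_1^2+d\theta_2^2+\{d\theta_3-\tfrac12(\theta_1d\theta_2-\theta_2d\theta_1)\}^2,
$$

and take $\ell(\theta,\xi)=\frac12\sum_i(\theta_i-\xi_i)^2$. Straight lines have constant speed, but the metric is not constant. By Theorem 3.4, one isometric transport removes the leading drift for all data, whereas parallel transport does not.

## 5 Concluding Remarks

Within the RFedAGS recursion, client drift depends on the transport. Collinear gradients are the only obstruction to removing it by a rotation chosen for each round, and the rotation can be learned at negligible sampling cost.

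The results are local and asymptotic, with $K$ and $d$ fixed. The required vector can be large when the gradients are nearly collinear, and the interpolation grid is practical only in low dimension. Theorem 3.4 concerns the leading drift. We do not classify the losses for which a transport chosen without data removes every order.

# Appendix

In Sections A.2 and B, points are written in normal coordinates at $x_\star$. Tangent vectors are written in the radially parallel orthonormal frame. In this frame, $X_k(y)$ denotes $\nabla f_k$, and $X=\sum_kp_kX_k$.

## A Proofs of the cancellation theorems

### A.1 Proof of Theorem 3.1

Every smooth tensor $A$ arises from a transport. Let $z$ and $u$ be the midpoint and midpoint velocity of the geodesic from $x$ to $y$, parametrized on $[0,1]$. Set

$$
\mathcal T_y^x=\mathcal P_z^x\exp\{A_z(u)\}\,\mathcal P_y^z.\tag{11}
$$

Exchanging $x$ and $y$ reverses $u$ and inverts the map. The transport is isometric when each $A(u)$ is skew. Taking $A_z(u)=V(z)\wedge u$, with $V$ extended from the server point by radial parallel transport, gives (4).

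**Part 1.** The transports (4) attain all of $c+\operatorname{range}\Lambda$. For the reverse inclusion, only $\operatorname{rank}\Gamma=1$ needs an argument. In that case the $g_k$ span a line $\mathbb Ru$, and $\operatorname{range}\Lambda=u^\perp$. Skewness gives $A(g_k)g_k\perp u$, so $c_{\mathcal T}-c\in u^\perp$.

**Part 2.** The function $\gamma^{-1}\{F^V(x,\gamma)-\nabla f(x)\}$ extends smoothly to $\gamma=0$. At $(x_\star,0)$ it equals $-\frac12(c+\Lambda V)$. Apply the implicit function theorem at $V=-\Lambda^{-1}c$.

**Part 3.** Letting $w\to0$ in (8) gives $D(R_{x_\star}^{-1})_x=\mathcal T_x^{x_\star}+O(\|v\|^2)$. The coordinate fields of this chart therefore have zero $(\nabla+A)$-derivative at $x_\star$. They commute, so the torsion vanishes there. Thus $\langle A(u)w,z\rangle$ is symmetric in $(u,w)$ and skew in $(w,z)$. Alternating these two exchanges three times shows that it equals its own negative. ∎

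### A.2 Proof of Theorem 3.2

Put $y_k(t)=\varphi^k_t(0)=-tg_k+O(t^2)$ and $z_k(t)=X_k(y_k(t))$. It suffices to find a smooth rotation field $O$ with $O(0)=I$ and

$$
\sum_kp_kO(y_k(t))z_k(t)=0\qquad\text{for small }t\ge0.\tag{12}
$$

Indeed, $\mathcal T_y^x=O(x)^{-1}\mathcal P_y^xO(y)$ is then the required transport.

**Step 1: cancellation to every order.** For smooth $a:\mathbb R^d\to\mathfrak{so}(d)$ with $a(0)=0$, let

$$
\Theta_a(t)=\sum_kp_ke^{a(y_k(t))}z_k(t).
$$

Then $\Theta_a(0)=0$. Adding to $a$ a homogeneous polynomial $a_j$ of degree $j\ge1$ changes $\Theta_a$ by

$$
(-t)^j\sum_kp_ka_j(g_k)g_k+O(t^{j+1}).
$$

The map $a_j\mapsto\sum_kp_ka_j(g_k)g_k$ is onto. Otherwise, let $u\ne0$ be orthogonal to its range. Take $a_j(y)=\pi(y)\,u\wedge w$, with $w\perp u$ and $\pi$ a scalar homogeneous polynomial of degree $j$. Then

$$
\sum_kp_k\pi(g_k)\langle w,g_k\rangle=0.
$$

So the symmetric tensor $M_{j+1}$ vanishes when contracted with any $w\perp u$. It is then a multiple of $u^{\otimes(j+1)}$, contrary to the hypothesis.

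We can therefore choose $a_1,a_2,\dots$ to remove the successive Taylor coefficients of $\Theta_a$. Borel's lemma gives a smooth $a$ with this Taylor series. For it, $\Theta_a$ vanishes to infinite order at $0$.

**Step 2: exact cancellation.** The function

$$
\Phi(t,W)=t^{-1}\sum_kp_k\,e^{W\wedge y_k(t)}e^{a(y_k(t))}z_k(t)
$$

is smooth, with $\Phi(0,W)=-\Lambda W$. The hypothesis on $M_2=\Gamma$ makes $\Lambda$ invertible. The implicit function theorem gives a smooth solution $W(t)$ of $\Phi=0$, with $\|W(t)\|\le C\|\Phi(t,0)\|$. Hence $W$ also vanishes to infinite order.

Let $\tau_k$ be the smooth inverse of $t\mapsto\|y_k(t)\|$ for small $t\ge0$. Choose smooth functions $\chi_k$ on the unit sphere, with disjoint supports and with $\chi_k=1$ near $-g_k/\|g_k\|$. Set

$$
\widetilde W(y)=\sum_k\chi_k(y/\|y\|)\,W(\tau_k(\|y\|)),\qquad\widetilde W(0)=0.
$$

Derivatives of $y/\|y\|$ and $\|y\|$ blow up at most polynomially at $0$, so $\widetilde W$ is smooth. It equals $W(t)$ at $y_k(t)$ for small $t$. Thus $O(y)=e^{\widetilde W(y)\wedge y}e^{a(y)}$ satisfies (12).

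**Step 3: genericity.** For $K\ge3$ and $d\ge2$, almost every configuration has pairwise linearly independent $g_k$. If $M_j$ has the excluded form, then the map $\pi\mapsto\sum_kp_k\pi(g_k)g_k$, on homogeneous polynomials of degree $j-1$, has rank at most one. This is an algebraic condition on $(g_k)$.

The condition fails when $g_1=e_1$, $g_2=e_2$, $g_3=-(p_1e_1+p_2e_2)/p_3$ and all other $g_k$ vanish. For $j=2$, the rank is $\operatorname{rank}\Gamma=2$. For $j\ge3$, the values of $\pi$ at these three points are arbitrary, so the rank is again two. Each $j$ therefore excludes a null set. ∎

## B Proof of the sampling law

Let $\mathcal F_m$ contain all draws before round $m$. It determines the transport used in that round. Constants below are uniform over $\|V\|\le\bar V$.

### B.1 One-round representation

**Lemma B.1.** *Condition on $\mathcal F_m$ and omit the round index. Let $v$ be the server point. If $\|v\|$ and $\gamma$ are small enough, then outside an exceptional event of probability at most $C\gamma\eta$, the next point is*

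$$
v^+=v-\gamma\{F+\rho+\epsilon\},\qquad F=F(v,\gamma).\tag{13}
$$

*Here $\rho$ is $\mathcal F_m$-measurable and $\|\rho\|\le C(\eta+\|v\|^2+\|F\|^2)$. The vector $\epsilon$ is centered, and there is a centered $\bar\zeta$ with*

$$
\mathbb E\|\epsilon-\bar\zeta\|^2\le C(\|v\|^2+\gamma^\delta)/E,\qquad
\mathbb E\|\bar\zeta\|^{2+\delta}\le CE^{-1-\delta/2}.
$$

*Moreover, $E\operatorname{Cov}(\bar\zeta)\to S$ as $(v,\gamma)\to0$, uniformly in $E$.*

*Proof.* Write the retraction as $y+B(y)w+Q(y,w)$, with $B(0)=I$ and $Q=O(\|w\|^2)$. Let $P(v,y)$ be the matrix of the transport from $y$ to $v$. Multiply $X_k$, $B-I$, $P-I$ and $Q$ by smooth cutoffs equal to one near the origin. Set the oracle noise $\zeta$ to zero outside a fixed neighborhood. We analyze this modified round, driven by the same draws.

We have $\|Q\|\le C\min(\|w\|,\|w\|^2)$. Each local increment is therefore $-\eta(BX_k)(y_e)$, plus a predictable $O(\eta^2)$ term, plus a martingale difference of variance $O(\eta^2)$. The flow obeys the same recursion without the martingale term.

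Put $d_e=y_e-\varphi^k_{e\eta}(v)$. The inequalities of Doob and Grönwall give $\mathbb E\max_e\|d_e\|^2\le C\gamma\eta$. A second-order Taylor expansion then gives

$$
\|\mathbb Ed_{e+1}\|\le(1+C\eta)\|\mathbb Ed_e\|+C\eta^2,
$$

so $\|\mathbb Ed_e\|\le C\gamma\eta$.

Set $\bar\zeta=E^{-1}\sum_{k,e}p_kP(v,y^k_e)\zeta^k_{e+1}$. Expand $P(v,\cdot)X_k$ around the flow and compare the Riemann sum with (2). This yields

$$
U=F+\bar\zeta+\omega,\qquad\|\mathbb E\omega\|\le C\eta,\qquad\mathbb E\|\omega\|^2\le C\gamma^2/E.
$$

Burkholder's inequality gives the moment bound for $\bar\zeta$. Its covariance limit follows from orthogonality of its summands, continuity of $S_k$, and $\mathbb E\|y_e\|^2\le C(\|v\|+\gamma)^2$.

The server step is $v^+=v-\gamma B(v)U+Q(v,-\gamma U)$. Define $F+\rho$ and $\epsilon$ as the mean and the centered part of $(v-v^+)/\gamma$. The bound on $\rho$ follows from $\|\mathbb EQ\|\le C\gamma^2(\|F\|^2+1/E)$. Since $\|D_wQ\|\le C\min(1,\|w\|)$,

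$$
\gamma^{-1}\|Q(v,-\gamma U)-Q(v,-\gamma F)\|\le C\|\omega\|+C\|\bar\zeta\|\{\gamma+(\gamma\|\bar\zeta\|)^{\delta/2}\}.
$$

Together with $B(v)=I+O(\|v\|)$, this proves the bound on $\epsilon-\bar\zeta$.

The modified and actual rounds agree unless a local step, $\max_e\|d_e\|$ or $\gamma\|U-F\|$ exceeds a fixed constant. By Chebyshev's inequality, this has probability $O(E\eta^2)=O(\gamma\eta)$. ∎

Under (6), $\sum_m\gamma_m\eta_m<\infty$. Almost surely, only finitely many rounds are exceptional.

### B.2 Localization

We use a comparison fact, which follows by induction from $1/m=o(\gamma_m)$. For $\mu,q>0$ and $a_m\ge0$,

$$
a_{m+1}\le(1-\mu\gamma_m)a_m+C\gamma_mm^{-q}\ \text{ eventually}\quad\Longrightarrow\quad a_m=O(m^{-q}).\tag{14}
$$

Write $v_m=\mathrm{Log}_{x_\star}x_m$ and fix a small radius $r$. Set $\epsilon_{m+1}=0$ unless $\|v_m\|\le r$ and Lemma B.1 applies.

For $0<\kappa'<\kappa_0$, the martingale $\sum_mm^{\kappa'}\gamma_m\epsilon_{m+1}$ is bounded in $L^2$. Summation by parts gives

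$$
Z_m:=\sum_{j\ge m}\gamma_j\epsilon_{j+1}=o(m^{-\kappa'})\quad\text{almost surely}.
$$

In (13), $F+\rho=H_\star v+O(\|v\|^2+\gamma)$. So, for small $r$ and some $\mu>0$, the vector $u_m=v_m-Z_m$ satisfies

$$
\|u_{m+1}\|\le(1-\mu\gamma_m)\|u_m\|+C\gamma_m(\|Z_m\|+\gamma_m)\tag{15}
$$

in every nonexceptional round with $\|v_m\|\le r$ and $\gamma_m$ small. By (14),

$$
v_m=O(m^{-\kappa'})\quad\text{almost surely on }\mathcal C,\text{ for every }\kappa'<\kappa_0.\tag{16}
$$

As $m_0\to\infty$, both $\gamma_1$ and $\sum_m\gamma_m\eta_m$ tend to zero. With probability tending to one, there is then no exceptional round and $\sup_m\|Z_m\|$ is below any fixed level. If $\|v_1\|\le r/4$, induction in (15) keeps $\|u_m\|\le r/2$ and $\|v_m\|\le r$. Then (14) gives convergence, which proves $\mathbb P(\mathcal C)\to1$.

### B.3 The weighted average

The next lemma adapts the averaging argument of Polyak & Juditsky (1992).

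**Lemma B.2.** *Suppose that, for $\|v_m\|\le r$,*

$$
F(v_m,\gamma_m)=H(\gamma_m)v_m+r_m+O(\|v_m\|^2).
$$

*Here $H(\cdot)$ is deterministic and smooth with $H(0)=H_\star$, and $r_m$ is $\mathcal F_m$-measurable. Assume $r_m=O(m^{-\lambda})$ almost surely on $\mathcal C$, for some $\lambda>0$. Then, conditionally on $\mathcal C$,*

$$
\mathrm{Log}_{x_\star}\widehat x_T=t_T^{-1/2}Y_T-\sum_{m\le T}w_mH(\gamma_m)^{-1}r_m+o_{\mathbb P}(T^{-\sigma}+T^{-\lambda}),
$$

*where $Y_T\xrightarrow{d}N(0,H_\star^{-1}SH_\star^{-1})$ and finitely many initial terms are omitted.*

*Proof.* For large $n$, let $\tau_n$ be the first $m\ge n$ at which $\|v_m\|>r$, or $\|r_m\|>nm^{-\lambda}$, or round $m-1$ was exceptional. The increasing events $\{\tau_n=\infty\}$ cover $\mathcal C$ almost surely. It therefore suffices to bound the remainders on each of them. Rounds before $n$ contribute $O(T^{-2\sigma})$.

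Put $q_m=m^{-\alpha-\beta}+m^{-2\lambda}$ and $a_m=\mathbb E[\|v_m\|^2;\tau_n>m]$. Squaring (13) gives

$$
a_{m+1}\le(1-\mu\gamma_m)a_m+C_n\gamma_mq_m,
$$

so $a_m=O(q_m)$ by (14). Rearranging (13) gives

$$
v_m=H(\gamma_m)^{-1}\Big\{\frac{v_m-v_{m+1}}{\gamma_m}-\epsilon_{m+1}-r_m\Big\}+O(\eta_m+\|v_m\|^2+\|r_m\|^2).
$$

Multiply by $w_m$ and sum. The last term has expected norm $O(\sum_mw_mq_m)$. Taylor expansion of the anchor chart and its inverse shows that replacing $\sum_mw_mv_m$ by $\mathrm{Log}_{x_\star}\widehat x_T$ costs $O(\sum_mw_m\|v_m\|^2)$, which has the same order in probability.

The increments of $m^\beta H(\gamma_m)^{-1}/\gamma_m$ are $O(m^{\alpha+\beta-1})$. Summation by parts therefore bounds the expected norm of the difference term by a multiple of

$$
T^{-2\sigma}+T^{\alpha-1}\sqrt{q_T}+\sum_mw_mm^{\alpha-1}\sqrt{q_m}.
$$

Now $\alpha+\beta>\sigma$, and

$$
m^{\alpha-1}\sqrt{q_m}\le m^{-\sigma-(1-\alpha)/2}+m^{-\lambda-(1-\alpha)},\qquad
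\sum_mw_mm^{-q}=O(T^{-q}+T^{-2\sigma}\log T).
$$

All these remainders are thus $o_{\mathbb P}(T^{-\sigma}+T^{-\lambda})$.

It remains to treat the noise. When $\|v_m\|>m^{-\kappa_0/2}$ or Lemma B.1 does not apply, replace both $\epsilon_{m+1}$ and $\bar\zeta_{m+1}$ by one independent $N(0,S/E_m)$ vector. By (16), this changes only finitely many terms on $\mathcal C$.

The numbers $t_Tw_m^2/E_m$ are $O(1/T)$, and their sum tends to one. By Lemma B.1, replacing $\epsilon$ by $\bar\zeta$ changes the normalized noise sum by $o(1)$ in $L^2$. The martingale array

$$
Y_T=-\sqrt{t_T}\sum_mw_mH(\gamma_m)^{-1}\bar\zeta_{m+1}
$$

has conditional covariance tending to $H_\star^{-1}SH_\star^{-1}$ and Lyapunov sum $O(T^{-\delta/2})$. For nested filtrations, these conditions give stable Gaussian convergence (Hall & Heyde, 1980, Corollary 3.1). The limiting covariance is deterministic, so conditioning on $\mathcal C$ leaves the limit unchanged. ∎

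### B.4 Proof of Theorem 3.3

The claim about $\mathbb P(\mathcal C)$ was proved in Section B.2.

**Fixed transports.** Apply Lemma B.2 with $H(\gamma)=D_vF(0,\gamma)$ and $r_m=F(0,\gamma_m)$. For part 1, take $\lambda=\alpha<\sigma$, and use (3) together with

$$
\sum_mw_m\gamma_m\sim\frac{1+\beta}{1+\beta-\alpha}\,\gamma_T.
$$

For part 2(a), $r_m=0$ eventually.

For the two learned rules, take $H(\gamma)=H_\star$ and $r_m=F^{V_m}(v_m,\gamma_m)-X(v_m)$. It suffices to show that $r_m=O(m^{-\lambda})$ on $\mathcal C$ for some $\lambda>\sigma$.

**Plug-in rule.** Fix $\kappa'<\min(\kappa_0,1/2)$. Restricted to $\|v_j\|\le r$, the centered messages are martingale differences with bounded variance. Their window averages are almost surely $O(m^{-\kappa'})$, by martingale convergence and Kronecker's lemma. The averages of the message norms are bounded by the same argument.

The conditional means are $g_k+O(\|v_j\|)$ and $H_k+O(\|v_j\|)$. The parallel transport matrices are $I+O(\|v_j\|+\|v_m\|)$. By (16), it follows that $V_m=-\Lambda^{-1}c+O(m^{-\kappa'})$ on $\mathcal C$. Hence

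$$
r_m=-\tfrac12\gamma_m(c+\Lambda V_m)+O(\gamma_m\|v_m\|+\gamma_m^2)=O(m^{-\alpha-\kappa'}).
$$

The conditions $\beta<2\alpha$ and $\alpha>1/2$ give $\sigma-\alpha<\min(\kappa_0,1/2)$. We may therefore choose $\kappa'>\sigma-\alpha$.

**Interpolation rule.** Put $h=n^{-\kappa}$. When $\|v_n\|\le r$, Chebyshev's inequality shows that all nodal errors are $O(n^{-\sigma+3\kappa/2})$, except with conditional probability $O(n^{-2\kappa})$. These probabilities are summable over dyadic $n$.

Interpolation reproduces polynomials of degree $J$. As a map from nodal values to $C^1$ functions on the ball of radius $h$ around $x_n$, it has norm $O(1/h)$. Almost surely on $\mathcal C$, the fitted fields thus have $C^1$ error

$$
\varepsilon_n=O(h^J+n^{-\sigma+5\kappa/2})=O(n^{-\sigma+5\kappa/2})
$$

on that ball. This error tends to zero because $5\kappa/2<\kappa_0<\sigma$. By (16) and $\gamma_m=o(h)$, the true and fitted flows from $x_m$ eventually remain in the ball up to time $\gamma_m$, for all $n<m\le2n$.

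By (2), the drift equals

$$
-\sum_kp_k\int_0^\gamma(1-t/\gamma)\,\big[D_y\{P(v,\cdot)X_k\}\,BX_k\big](\varphi^k_t(v))\,dt.
$$

Replacing $X_k$ by its fitted field changes the bracket by $O(\varepsilon_n)$ at each point. By Grönwall's inequality, it changes the flow by $O(\gamma\varepsilon_n)$. The true bracket is smooth, so the two drifts differ by $O(\gamma_m\varepsilon_n)$, uniformly in $\|V\|\le\bar V$.

For large $m$, Theorem 3.1(2) provides a zero of the true drift with $\|V\|\le\bar V$. The minimizer of the fitted drift therefore satisfies

$$
r_m=O(\gamma_m\varepsilon_n)=O(m^{-\sigma-\alpha+5\kappa/2}).
$$

Since $5\kappa/2<\alpha$, this completes the proof. ∎

## C Proof of the classification

*Proof of Theorem 3.4.* Let $\mathcal G$ be the convex hull of the fields $\nabla\ell(\cdot,\xi)$. Let $\mathcal A$ be its affine hull, and $\mathcal W=\mathcal A-\mathcal A$ its direction space. All these fields are gradients. Fix $x$ and put

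$$
q(X)=\nabla_{X(x)}X+A_x(X(x))X(x).
$$

For a federation with gradient fields $X_k$ and target $x$, we have $c_{\mathcal T}=\sum_kp_kq(X_k)$.

**Step 1: universality makes $q$ linear in $X(x)$.** Let $\mathcal T$ be universal, and suppose $\sum_kp_kX_k(x)=0$ with $X_k\in\mathcal G$. Add a client for which $x$ is a nondegenerate minimizer, with weight close to one. Then $x$ is a nondegenerate minimizer of the pooled objective, and the new client contributes no drift. Hence $\sum_kp_kq(X_k)=0$.

Let $\mathcal K$ be the convex hull of the pairs $(X(x),q(X))$, $X\in\mathcal G$. We have shown that its only point with first coordinate zero is the origin. Its first projection contains a neighborhood of zero.

Suppose $(u,w)$ and $(u,w')$ lie in $\mathcal K$. Choose $(-\epsilon u,z)\in\mathcal K$ with $\epsilon>0$. Convexity gives $\epsilon w+z=0=\epsilon w'+z$, so $w=w'$. The linear span $\mathbb R_+(\mathcal K-\mathcal K)$ is therefore the graph of a linear map $L_x$, and

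$$
q(X)=L_xX(x)\qquad(X\in\mathcal G).\tag{17}
$$

This identity is polynomial in the mixture weights, so it extends to $\mathcal A$. Conversely, (17) at every $x$ implies universality.

**Step 2: the form of the loss.** Let $h\in\mathcal W$ vanish at $x$. Comparing (17) for $X$ and $X+h$ gives $\nabla_{X(x)}h=0$ for all $X\in\mathcal G$. These vectors $X(x)$ span $T_x\mathcal M$, so $\nabla h(x)=0$.

Choose $h_1,\dots,h_d\in\mathcal W$ that form a frame on a connected neighborhood. Write any $h\in\mathcal W$ as $\sum_ia_ih_i$, with smooth coefficients. For each fixed $x$, the field $h-\sum_ia_i(x)h_i$ belongs to $\mathcal W$ and vanishes at $x$. Its derivative there, $\sum_ida_i(x)\otimes h_i(x)$, must vanish. Hence all $a_i$ are constant.

Write $h_i=\nabla\theta_i$. Then $\theta$ is a local chart, and each $\ell(\cdot,\xi)-\ell(\cdot,\xi_0)$ is affine in $\theta$. This is (10).

**Step 3: the admissible transports.** Assume (10). By the interior condition, $\mathcal W$ is the span of the $\nabla\theta_i$. For $u\in T_x\mathcal M$, let $h_u\in\mathcal W$ be the unique field with $h_u(x)=u$. Define the quadratic map

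$$
N(u)=\nabla_uh_u=\tfrac12\nabla\|h_u\|^2(x).
$$

Let $X_0\in\mathcal A$ vanish at $x$. Every element of $\mathcal A$ has the form $X_0+h_u$, and

$$
q(X_0+h_u)=\nabla_uX_0+N(u)+A_x(u)u.
$$

By (17), universality is equivalent to

$$
A_x(u)u=-N(u)\qquad\text{for all }x,u.\tag{18}
$$

Taking $A(u)w=-N(u,w)$, the polarization, and using (11) completes part 1.

If $A(u)$ is skew, (18) forces $\langle N(u),u\rangle=0$. Conversely, differentiating that identity gives $\langle N(u),z\rangle=-2\langle N(u,z),u\rangle$. The skew tensor

$$
\langle A(u)w,z\rangle=-\tfrac23\{\langle N(u,w),z\rangle-\langle N(u,z),w\rangle\}
$$

then satisfies (18), and (11) realizes it isometrically.

Let $\mathsf g(\theta)$ be the metric matrix. In this chart, $h_u=\mathsf g^{-1}a$ for a constant covector $a$, and $\|h_u\|^2=a^\top\mathsf g^{-1}a$. Hence

$$
2\langle N(u),u\rangle=-u^\top(\partial_u\mathsf g)u.
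$$

This vanishes identically exactly when straight lines have constant speed, which proves part 2.

Finally, $A=0$ solves (18) exactly when every $a^\top\mathsf g^{-1}a$ is constant. This proves part 3. ∎

*Proof of Corollary 3.5.* Both models satisfy the assumptions of Section 3.3. For intrinsic means, use point masses at and around $x$. For subspaces, use the uniform law on an orthonormal basis of $x$, and note that every rank-one tangent matrix is a sample gradient.

Under (10), the Hessian of a client objective at $x$ is an affine function of its gradient at $x$. For subspaces, doubling the basis vectors keeps the gradient zero and multiplies a nonzero Hessian by four. So (10) fails.

For intrinsic means, the observation $\mathrm{Exp}_xu$ has gradient $-u$. By the standard Jacobi-field expansion, its Hessian is

$$
\mathrm{Id}-\tfrac13\mathrm{Rm}(\cdot,u)u+O(\|u\|^3),
$$

where $\mathrm{Rm}$ is the curvature tensor. This is affine in $u$ only if all sectional curvatures at $x$ vanish. On a flat ball, all client Hessians are the identity, so parallel transport is universal. ∎
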